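# On approximation of arbitrary order with two compactly supported generators on the line

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider best $m$-term approximation with dyadic dilates and shifts of finitely many compactly supported functions. The known Jackson inequalities for such systems hold in a bounded range of smoothness. We show that on the line this restriction can be removed. For every $\varepsilon>0$ there are two $C^\infty$ functions supported in $[-\varepsilon,1+\varepsilon]$ whose system, without oversampling, satisfies Jackson inequalities of all orders. A single expansion in this system is an atomic decomposition of every inhomogeneous Besov and Triebel–Lizorkin space whose atoms need no vanishing moments. The derivatives of the two functions generate wavelet frames for $L_2(\mathbb R)$ having dual frames, not required to be affine, all of whose moments vanish.

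In $\mathbb R^d$ we show that the least overlap of the shifts compatible with Jackson inequalities of order $s$ on the Sobolev scale grows exactly like $s^{d-1}$. This growth is attained by two spline generators, depending on $s$, whose approximation classes in $L_p$, $1<p<\infty$, are (essentially) Besov spaces for smoothness below $s$.

## 1. Introduction

Compactly supported wavelets and framelets usually come from a refinable function. One filters it to obtain finitely many wave packets, which are then dilated and translated. In this paper we keep the dilations and translations, drop the refinable function, and ask what restrictions compact support alone imposes.

Write $D_{j,k}f=f(2^j\cdot-k)$. Given a finite family $\Psi=(\psi^1,\dots,\psi^L)$ of compactly supported functions on $\mathbb R^d$, we consider the dictionary
$$X(\Psi):=\{D_{j,k}\psi^i: j\in\mathbb Z,\ k\in\mathbb Z^d,\ 1\le i\le L\}$$
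and its part $X^+(\Psi)$ with $j\ge0$. Allowing $k\in2^{-K}\mathbb Z^d$ gives the oversampled dictionary $X_K(\Psi)$. The *overlap* of $\Psi$ is
$$N(\Psi):=\max_x\#\{(i,k)\in\{1,\dots,L\}\times\mathbb Z^d: x-k\in\operatorname{supp}\psi^i\}.$$

For a dictionary $X$, let $\Sigma_m(X)$ be the set of linear combinations of at most $m$ of its elements, and put
$$\sigma_m(f,X)_Z:=\inf_{S\in\Sigma_m(X)}\|f-S\|_Z .$$
The approximation class $\mathcal A^\alpha_q(Z,X)$ consists of the $f\in Z$ with $\sum_m(m^\alpha\sigma_m(f,X)_Z)^q/m<\infty$, with a supremum when $q=\infty$. We use the inhomogeneous spaces $B^s_q(L_p)$ and $F^s_q(L_p)$, see [20]. For $Z=F^\beta_t(L_p)$ and $\gamma>\beta$, the Jackson inequality of order $\gamma$ is
$$\sigma_m(f,X)_Z\le Cm^{-(\gamma-\beta)/d}\|f\|_{B^\gamma_\tau(L_\tau)},\qquad \frac1\tau=\frac{\gamma-\beta}d+\frac1p. \tag{1.1}$$

Borup and Nielsen [4] studied the homogeneous form of (1.1), and the resulting approximation classes, for wave packets generated from a compactly supported refinable function of smoothness $s$. Their results concern large $K$ and $\gamma<s$. Closely related results are in [3, 9, 15].

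A bounded range is built into this approach. On the line, the smoothness of a compactly supported refinable function is less than the length of its support [8]. Moreover, the approximation order of a shift-invariant space is governed by the Strang–Fix conditions [2, 18], and the shifts of $\Psi$ can reproduce the polynomials of degree less than $s$ only if $N(\Psi)\ge s^d/d!$. The spanning theorems of Bui and Laugesen [5] for Sobolev spaces also rest on Strang–Fix conditions. In the perturbation constructions of [13, 16], the generators or the oversampling ratio depend on the range to be covered.

The systems known to us that serve all orders at once each give something up. Meyer wavelets and the $\varphi$-transform [13, 17] are not compactly supported. The compactly supported $C^\infty$ systems of Dyn and Ron [12], Cohen and Dyn [7], and Han and Shen [14] are nonstationary: the generators change with the level. Triebel's quarkonial decompositions [19] use infinitely many generators.

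Our main result, Theorem 3.4, shows that for $d=1$ none of these concessions is necessary. There are two fixed $C^\infty$ functions, with supports only slightly longer than that of the Haar function, for which $X^+(\Psi)$ satisfies (1.1) for every $\gamma$. The error may be measured in $L_p$, $1<p<\infty$, or in any Triebel–Lizorkin space whose atoms need no vanishing moments. The approximants are obtained by thresholding one fixed linear expansion. Corollary 3.5 deduces the existence of compactly supported $C^\infty$ wavelet frames for $L_2(\mathbb R)$ of infinite approximation order.

Theorem 4.2 treats all dimensions. If (1.1) is required for all Sobolev norms and all $\gamma<s$, the least possible overlap is comparable to $s^{d-1}$, one power less than the Strang–Fix count. For each finite $s$ we also obtain a Bernstein inequality, and hence the approximation classes in $L_p$. We do not prove a Bernstein inequality for the pair of infinite order.

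The idea is to obtain polynomials from several levels together. If the shifts of one function reproduce $e^{\omega x}$, then its dilates reproduce $e^{2^j\omega x}$, and for small $\omega$ these exponentials nearly span the polynomials of a prescribed degree. A second generator repairs the mismatch between the cutoffs at different levels. This gives pairs of arbitrarily high order with a fixed support. We join these pairs by paths, and use the paths to approximate each pair by one of higher order.

Several tools are borrowed. Exponential B-splines are classical, see [11], and the perturbation principle is that of [13, 16]. Approximating invertible matrices by products of exponentials goes back to Cartan [6], and our limit arguments are of Mittag-Leffler type, as in [1].

## 2. Jackson inequalities for complete systems

In this section we reduce Jackson inequalities to a density property of the span of $X^+(\Psi)$. Throughout, $\nu:=d+1$. Generators, and the coefficients of the operators below, are real.

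For an integer $r\ge0$, let $\mathcal S_r$ be the Banach space of $C^r$ functions with
$$\|f\|_r:=\max_{|\alpha|\le r}\sup_x(1+|x|)^r|\partial^\alpha f(x)|<\infty .$$
For $j\ge0$ we call $j$ the *level* and $2^{-j}k$ the *centre* of $D_{j,k}$, and put $w_{j,k}=2^j+|k|$. We have
$$D_{j,k}D_{j',k'}=D_{j+j',\,2^{j'}k+k'},\qquad w_{j+j',\,2^{j'}k+k'}\le w_{j,k}w_{j',k'},\qquad \|D_{j,k}f\|_r\le w_{j,k}^r\|f\|_r .$$
Hence the formal sums
$$A=\sum_{j\ge0,\,k\in\mathbb Z^d}a_{j,k}D_{j,k},\qquad \|A\|_r:=\sum|a_{j,k}|w_{j,k}^r<\infty,$$
form a unital Banach algebra $\mathfrak A_r$ acting on $\mathcal S_r$. All these norms increase with $r$. We regard $\Psi$ as a column, on which rows and matrices over $\mathfrak A_r$ act. Matrices carry the maximal row sum norm.

**Definition 2.1.** Let $V_r(\Psi)$ be the closure of $\operatorname{span}X^+(\Psi)$ in $\mathcal S_r$. A finite family $\Psi\subset\mathcal S_r$ of compactly supported functions is *$r$-complete* if $C_c^\infty\subset V_r(\Psi)$.

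An $r$-complete family is $\rho$-complete for $\rho\le r$. Since $V_r(\Psi')$ is invariant under $\mathfrak A_r$, we also have the following principle:
$$\text{if }\Psi\text{ is }r\text{-complete and }\Psi=U\Psi'\text{ for a matrix }U\text{ over }\mathfrak A_r,\text{ then }\Psi'\text{ is }r\text{-complete.}\tag{2.1}$$

We recall the Strang–Fix construction [18]. Suppose that $g\in C_c^{n-2}$, that $\hat g(0)\ne0$, and that $\hat g$ vanishes to order $n$ on $2\pi\mathbb Z^d\setminus\{0\}$. Then there is a finite combination $\tilde g$ of shifts of $g$ such that
$$P_jf:=\sum_kf(2^{-j}k)D_{j,k}\tilde g\tag{2.2}$$
reproduces the polynomials of degree less than $n$. For $f\in C_c^\infty$ we have $P_jf\to f$ in $\mathcal S_{n-2}$. Thus $g$ is $(n-2)$-complete.

We write $N_n$ for the cardinal B-spline of order $n$, supported in $[0,n]$.

**Lemma 2.2.** *Let $r,j_0\ge0$, $n=r+\nu+2$ and $\phi=N_n^{\otimes d}$. There is a linear map $Q_{j_0}:\mathcal S_{r+\nu}\to\mathfrak A_r$ such that*
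$$f=(Q_{j_0}f)\phi,\qquad \|Q_{j_0}f\|_\rho\le C\|f\|_{\rho+\nu}\quad(0\le\rho\le r).$$
*Every term of $Q_{j_0}f$ has level $j\ge j_0$ and centre within $C_02^{-j}$ of $\operatorname{supp}f$, where $C_0$ depends only on $n$ and $d$.*

*Proof.* Use (2.2) with $g=\phi$. By refinability,
$$P_{j_0}f=\sum_ka_{j_0,k}D_{j_0,k}\phi,\qquad P_jf-P_{j-1}f=\sum_ka_{j,k}D_{j,k}\phi\quad(j>j_0).$$
Each $a_{j,k}$ is a combination, with bounded coefficients, of boundedly many values of $f$ within $C_02^{-j}$ of $2^{-j}k$. For $j>j_0$ it vanishes on polynomials of degree less than $n$, because the shifts of $\phi$ are linearly independent. Taylor's formula gives
$$|a_{j,k}|\le Cw_{j,k}^{-\rho-\nu}\|f\|_{\rho+\nu}.$$
The same bound holds for $j=j_0$, with a constant depending on $j_0$. Since $\sum w_{j,k}^{-\nu}<\infty$ and $P_jf\to f$ uniformly, we may take $Q_{j_0}f=\sum a_{j,k}D_{j,k}$. □

For a compact cube $J$, let $\mathfrak B_r(J)$ be the closed unital subalgebra of $\mathfrak A_r$ spanned by the $D_{j,k}$ with $2^{-j}(J+k)\subset J$. Its elements preserve the class of functions supported in $J$.

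**Proposition 2.3.** *Let $\Psi$ be $(r+\nu)$-complete.*

1. *There is a linear map $\Lambda$ from $\mathcal S_{r+\nu}$ to rows over $\mathfrak A_r$ with $f=(\Lambda f)\Psi$ and $\|\Lambda f\|_\rho\le C\|f\|_{\rho+\nu}$ for $0\le\rho\le r$.*
2. *Given compact cubes $J_0\subset\operatorname{int}J$, one can choose $\Lambda$ so that $\Lambda f$ has entries in $\mathfrak B_r(J)$ whenever $\operatorname{supp}f\subset J_0$.*
3. *Every compactly supported family $\Psi'$ sufficiently close to $\Psi$ in $\mathcal S_{r+\nu}$ is $r$-complete.*

*Proof.* The function $\phi$ of Lemma 2.2 belongs to $C_c^{r+\nu}$, and hence, by mollification, to $V_{r+\nu}(\Psi)$. Choose a row $A_0$ with finitely many terms such that
$$E:=Q_1(\phi-A_0\Psi)$$
satisfies $\|E\|_r\le1/2$. Then $(I-E)\phi=A_0\Psi$, so
$$\phi=A_*\Psi,\qquad A_*:=\sum_{l\ge0}E^lA_0 .$$
The map $\Lambda f=(Q_{j_0}f)A_*$ has the properties in 1.

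Since $\phi-A_0\Psi$ has compact support, the centres in $E$ and $A_0$ are bounded by some $R$. The centre of $D_{j,k}D_{j',k'}$ is $2^{-j}k+2^{-j}(2^{-j'}k')$, and all levels in $E$ are at least one. Therefore the centres in $A_*$ are bounded by $2R$. If $\operatorname{supp}f\subset J_0$, every term of $\Lambda f$ has level at least $j_0$ and centre within $(C_0+2R)2^{-j_0}$ of $J_0$. Taking $j_0$ large proves 2.

Finally, 1 gives $\Psi'-\Psi=M\Psi$ with $\|M\|_r<1$ when $\Psi'$ is close to $\Psi$. Then $\Psi=(I+M)^{-1}\Psi'$, and (2.1) proves 3. □

**Corollary 2.4.** *Suppose $\Psi$ is $r$-complete for every $r$. Then each Schwartz function $f$ can be written $f=A\Psi$, where $A$ is a row over $\mathfrak A_\infty:=\bigcap_r\mathfrak A_r$.*

*Proof.* Let $\Lambda_r$ and $C_r\ge1$ be the map and constant of Proposition 2.3 for the index $r$. Put $f_\nu=f$. Given a Schwartz function $f_r$, choose a finite truncation $A_r$ of $\Lambda_rf_r$ such that the Schwartz function $f_{r+1}:=f_r-A_r\Psi$ satisfies $\|f_{r+1}\|_r\le2^{-r}/C_{r+1}$. Truncation does not increase norms, so
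$$\|A_{r+1}\|_{r-\nu}\le\|\Lambda_{r+1}f_{r+1}\|_{r-\nu}\le C_{r+1}\|f_{r+1}\|_r\le2^{-r}.$$
Thus $A=\sum_rA_r$ converges in every $\mathfrak A_\rho$. Since $f_r\to0$, we have $A\Psi=f$. □

We call a space $Y$ *admissible* if it is one of
$$B^s_q(L_p),\quad 0<p,q\le\infty,\quad s>\frac d{\min(1,p)}-d,$$
$$F^s_q(L_p),\quad 0<p<\infty,\ 0<q\le\infty,\quad s>\frac d{\min(1,p,q)}-d .$$
This is the usual range in which atoms need no vanishing moments. The corresponding sequence space $y$ has quasi-norm
$$\Big(\sum_{j\ge0}2^{j(s-d/p)q}\|(c_{j,k})_k\|_{\ell_p}^q\Big)^{1/q}\quad\text{or}\quad\Big\|\Big(\sum_{j\ge0,k}(2^{js}|c_{j,k}|\mathbf 1_{I_{j,k}})^q\Big)^{1/q}\Big\|_{L_p},$$
respectively, where $I_{j,k}=2^{-j}(k+[0,1)^d)$. We sum over any additional finite index. We need the following standard results, see [13] and [20, Chapters 1 and 3].

**Theorem 2.5.** *Let $Y$ be admissible, of smoothness $s$.*

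(a) *Let $\{\eta^e\}$ consist of the Meyer scaling function and wavelets. For $f\in Y$ put $b^e_{j,k}=2^{jd}\langle f,D_{j,k}\eta^e\rangle$, except that $b^e_{j,k}=0$ for the scaling function when $j>0$. Then $f=\sum_{e,\,j\ge0,\,k}b^e_{j,k}D_{j,k}\eta^e$ in $\mathcal S'$, and $\|b\|_y\le C\|f\|_Y$.*

(b) *If $\psi\in C_c^M$ with $M>s$, then $\|\sum_{j\ge0,k}c_{j,k}D_{j,k}\psi\|_Y\le C\|c\|_y$.*

**Proposition 2.6.** *Consider expansions*
$$f=\sum_{i}\sum_{j\ge0,k}c^i_{j,k}D_{j,k}\psi^i,\qquad\|c\|_y\asymp\|f\|_Y. \tag{2.3}$$

1. *If $\Psi$ is $r$-complete for every $r$, there are Schwartz functions $g^i_{j,k}$ such that (2.3) holds, with $c^i_{j,k}=\langle f,g^i_{j,k}\rangle$, for every admissible $Y$ and every $f\in Y$.*
2. *If $\Psi$ is $(r+\nu)$-complete, $Y=B^\gamma_\tau(L_\tau)$ is admissible, and $r>\max(\gamma,d/\tau)$, then every $f\in Y$ has an expansion (2.3).*

*The series converge absolutely almost everywhere and in $\mathcal S'$, and in $Y$ if $p,q<\infty$.*

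*Proof.* Write $\eta^e=\sum_{i,l,\kappa}a^{e,i}_{l,\kappa}D_{l,\kappa}\psi^i$. By Corollary 2.4 and Proposition 2.3, this is possible over $\mathfrak A_\infty$ in case 1 and over $\mathfrak A_r$ in case 2. Substitution in the Meyer expansion formally gives
$$c^i=\sum_{e,l,\kappa}a^{e,i}_{l,\kappa}R_{l,\kappa}b^e, \tag{2.4}$$
where $R_{l,\kappa}$ moves the entry with index $(j,k)$ to $(j+l,2^lk+\kappa)$.

On a Besov sequence space, $R_{l,\kappa}$ has norm $2^{l(s-d/p)}$. For the Triebel–Lizorkin case, note that $I_{j+l,2^lk+\kappa}$ lies in the concentric dilate of $I_{j,k}$ by the factor $C(1+2^{-l}|\kappa|)$. The Fefferman–Stein inequality then gives $\|R_{l,\kappa}\|\le Cw_{l,\kappa}^{s+d/\varrho}$ for fixed $0<\varrho<\min(p,q)$.

In case 1 the coefficients $a^{e,i}_{l,\kappa}$ decay faster than every power of $w_{l,\kappa}$. The $\min(1,p,q)$-triangle inequality yields $\|c\|_y\le C\|b\|_y$. In case 2 the same conclusion is immediate if $\tau\ge1$. If $\tau<1$, it follows from
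$$\sum_{l,\kappa}|a^{e,i}_{l,\kappa}|^\tau2^{l(\gamma\tau-d)}\le C\sum_l2^{l(\gamma\tau-d)}\sum_\kappa(2^l+|\kappa|)^{-r\tau}\le C\sum_l2^{l\tau(\gamma-r)}<\infty .$$

These estimates also hold with $|a|$ and $|b|$ in place of $a$ and $b$. With $p_*=\max(1,p)$, admissibility implies
$$\sum_j2^{-jd/p_*}\|(c_{j,k})_k\|_{\ell_{p_*}}\le C\|c\|_y .$$
The multiple series of absolute values therefore has its sum in $L_{p_*}$, which justifies the rearrangement. The reverse norm inequality, and convergence in $Y$, follow from Theorem 2.5(b).

In case 1, formula (2.4) exhibits $c^i_{j,k}$ as the pairing of $f$ with a rapidly convergent sum of shifts of finitely many Schwartz functions. This sum is $g^i_{j,k}$. □

**Proposition 2.7.** *Let $Z=L_p$ with $1<p<\infty$ and $\beta=0$, or let $Z=F^\beta_t(L_p)$ be admissible. Let $\gamma>\beta$ and let $\tau$ be as in (1.1). Suppose $\Psi\subset C_c^M$ with $M>\beta$, and that (2.3) holds for $Y=B^\gamma_\tau(L_\tau)$. Then (1.1) holds for $X^+(\Psi)$. The bound is attained by keeping the $m$ terms for which $2^{j(\beta-d/p)}|c^i_{j,k}|$ is largest.*

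*Proof.* The space $Y$ is admissible, and $\gamma-d/\tau=\beta-d/p$. Thus the normalized coefficients $\tilde c^i_{j,k}=2^{j(\beta-d/p)}c^i_{j,k}$ have $\ell_\tau$ quasi-norm at most $C\|f\|_Y$.

For a finite index set $G$, summing a geometric series at each point gives
$$\Big(\sum_{(i,j,k)\in G}(2^{jd/p}\mathbf 1_{I_{j,k}})^t\Big)^{1/t}\le C\Big(\sum_{(i,j,k)\in G}2^{jd}\mathbf 1_{I_{j,k}}\Big)^{1/p}.$$
By Theorem 2.5(b), the part of (2.3) indexed by $G$ has $Z$-norm at most $C(\#G)^{1/p}\max_G|\tilde c|$. For $Z=L_p$ the same bound follows directly: take $t=1$ and replace $I_{j,k}$ by $\operatorname{supp}D_{j,k}\psi^i$.

Arrange the $|\tilde c|$ in decreasing order. The terms with ranks in $[2^lm,2^{l+1}m)$ contribute at most $C(2^lm)^{1/p-1/\tau}\|f\|_Y$. Summation over $l\ge0$ proves the claim. □

## 3. Approximation with two generators on the line

In this section $d=1$ and $\nu=2$. We first construct pairs of high finite order, and then pass to a limit.

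Fix $\delta>0$ and put $J_0=[0,1+\delta]$ and $J=[-\delta,1+2\delta]$. Choose $H\in C^\infty(\mathbb R)$ with $H=0$ on $(-\infty,0]$ and $H=1$ on $[\delta,\infty)$. Choose also $\zeta\in C^\infty(\mathbb R)$, supported in $[0,\delta]$, with $\int\zeta=1$. Let $T=D_{0,1}$ be the unit shift.

For $\omega<0$ and $j\ge0$ define
$$\omega_j=2^j\omega,\quad\lambda_j=e^{\omega_j},\quad e_j(x)=e^{\omega_jx}\mathbf 1_{[0,\infty)}(x),\quad h_j(x)=e^{\omega_jx}H(2^jx),$$
and
$$\chi_j:=(1-\lambda_jT)e_j=e^{\omega_jx}\mathbf 1_{[0,1)} .$$
The first generator is
$$u_\omega(x):=(1-\lambda_0T)h_0(x)=e^{\omega x}\big(H(x)-H(x-1)\big).$$
Since $h_j=h_0(2^j\cdot)$, a telescoping sum gives
$$(1-\lambda_jT)h_j=\sum_{k=0}^{2^j-1}e^{k\omega}D_{j,k}u_\omega\in\operatorname{span}X^+(u_\omega). \tag{3.1}$$

For the second generator, let $G_n=e_0*\dots*e_{n-1}$. This function vanishes for $x<0$, and
$$G_n(x)=\sum_{j<n}\mu_je^{\omega_jx}\quad(x\ge0),\qquad \mu_j=\prod_{l<n,\ l\ne j}(\omega_j-\omega_l)^{-1}.$$
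For $\xi\in C^\infty$ supported in $J_0$, set
$$v_{n,\omega}[\xi]:=G_n*\xi-\sum_{j<n}\mu_j\Big(\int\xi(z)e^{-\omega_jz}\,dz\Big)h_j . \tag{3.2}$$

**Lemma 3.1.** *The functions $u_\omega$ and $v_{n,\omega}[\xi]$ are $C^\infty$ and supported in $J_0$, and $v_{n,\omega}[\zeta]$ is supported in $[0,\delta]$. Moreover,*
$$\chi_0*\dots*\chi_{n-1}*\xi\in\operatorname{span}X^+\big(u_\omega,v_{n,\omega}[\xi]\big). \tag{3.3}$$

*Proof.* The assertion about $u_\omega$ is clear. Both terms on the right of (3.2) vanish for $x\le0$. They agree when $x\ge\delta$ and $x$ lies to the right of $\operatorname{supp}\xi$. This proves the support assertions.

Apply $\prod_{j<n}(1-\lambda_jT)$ to (3.2). This operator takes $G_n$ to $\chi_0*\dots*\chi_{n-1}$. By (3.1), it takes each $h_j$, $j<n$, into $\operatorname{span}X^+(u_\omega)$. This proves (3.3). □

The function in (3.3) is close to $N_n*\xi$ when $\omega$ is small. Its support has length about $n$, whereas the generators stay in $J_0$.

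**Proposition 3.2.** *There are pairs $\Phi_n$, $n\ge4$, of $C^\infty$ functions supported in $J_0$ with the following property. The pairs $\Phi_n$ and $\Phi_{n+1}$ are joined by a path, continuous in $C^\infty$, of $(n-4)$-complete pairs supported in $J_0$.*

*Proof.* For $0\le t\le1$ put $\xi_t=(1-t)\zeta+t\chi_n*\zeta$, which is supported in $J_0$. As $\omega\to0$,
$$\chi_0*\dots*\chi_{n-1}*\xi_t\longrightarrow N_n*\big((1-t)\zeta+tN_1*\zeta\big)$$
in $\mathcal S_{n-2}$, uniformly in $t$. The limits form a compact set. Each has integral one and satisfies the Strang–Fix conditions of order $n$, so each is $(n-2)$-complete.

By Proposition 2.3(3), compactness and (3.3), there is $\varepsilon_n>0$ such that
$$\big(u_\omega,v_{n,\omega}[\xi_t]\big)\text{ is }(n-4)\text{-complete for }-\varepsilon_n<\omega<0,\ 0\le t\le1. \tag{3.4}$$
We take the $\varepsilon_n$ decreasing, choose $\omega^{(n)}\in(-\varepsilon_n,0)$, and define
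$$\Phi_n=\big(u_{\omega^{(n)}},\,v_{n,\omega^{(n)}}[\zeta]\big).$$
The path has four parts.

*Step 1.* Move $\omega$ from $\omega^{(n)}$ to $\omega^{(n+1)}$ in $(u_\omega,v_{n,\omega}[\zeta])$. Completeness is preserved by (3.4). From now on $\omega=\omega^{(n+1)}$, $u=u_\omega$ and $v'=v_{n+1,\omega}[\zeta]$, so that $\Phi_{n+1}=(u,v')$.

*Step 2.* Follow $(u,v_{n,\omega}[\xi_t])$ from $t=0$ to $t=1$, again using (3.4).

*Step 3.* We have $G_n*\xi_1=(1-\lambda_nT)G_{n+1}*\zeta$. By (3.2), the difference
$$z:=v_{n,\omega}[\xi_1]-(1-\lambda_nT)v'$$
is therefore a linear combination of the functions $h_j$ and $Th_j$, $j\le n$. By (3.1) it has the form
$$z=\sum_{j\le n}\alpha_jh_j+z_0,\qquad z_0\in\operatorname{span}X^+(u).$$
Both $z$ and $z_0$ have compact support, while the $h_j$ are distinct exponentials for large $x$. Hence all $\alpha_j$ vanish, and $z\in\operatorname{span}X^+(u)$.

Now follow $(u,v_{n,\omega}[\xi_1]-tz)$ from $t=0$ to $t=1$. The span of the system does not change. The supports stay in $J_0$, since $v'$ is supported in $[0,\delta]$. We arrive at $(u,(1-\lambda_nT)v')$.

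*Step 4.* Follow $(u,(1-t\lambda_nT)v')$ from $t=1$ to $t=0$. Since $0<\lambda_n<1$, the element $1-t\lambda_nT$ is invertible in every $\mathfrak A_r$. By (2.1), these pairs inherit completeness from $\Phi_{n+1}$. □

Let $\Gamma$ be the group of finite products of matrices $\exp M$, where $M$ is a $2\times2$ matrix over $\mathfrak B_0(J)$ with finitely many terms. If $U\in\Gamma$, then $U$ and $U^{-1}$ have entries in $\mathfrak B_r(J)$ for every $r$. Thus $U$ preserves the class of $C^\infty$ pairs supported in $J$. By (2.1), it also preserves $r$-completeness for every $r$.

**Proposition 3.3.** *Suppose $\Phi$ and $\Phi'$ are joined by a path, continuous in $\mathcal S_{r+2}$, of $(r+2)$-complete pairs supported in $J_0$. Then $\Phi$ lies in the closure of $\Gamma\Phi'$ in $\mathcal S_r$.*

*Proof.* Let $\Gamma_r$ be the group of finite products of exponentials of arbitrary $2\times2$ matrices over $\mathfrak B_r(J)$. It contains $\Gamma$ as a dense subgroup. It also contains every $I+M$ with $\|M\|_r<1$, by the logarithmic series.

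Let $\Phi(t)$, $0\le t\le1$, be the path, and fix $t$. By parts 1 and 2 of Proposition 2.3, for $t'$ near $t$ we have
$$\Phi(t')-\Phi(t)=M\Phi(t),$$
where $M$ has entries in $\mathfrak B_r(J)$ and $\|M\|_r<1$. Hence $\Phi(t')\in\Gamma_r\Phi(t)$. The orbit of $\Phi(t)$ under $\Gamma_r$ is thus locally constant in $t$, and therefore constant. So $\Phi\in\Gamma_r\Phi'$, and the density of $\Gamma$ finishes the proof. □

We now have everything needed for the main theorem.

**Theorem 3.4.** *Let $\varepsilon>0$. There are real functions $\psi^1,\psi^2\in C^\infty(\mathbb R)$, supported in $[-\varepsilon,1+\varepsilon]$, and Schwartz functions $g^i_{j,k}$ with the following properties.*

1. *For every admissible space $Y$ and every $f\in Y$,*
$$f=\sum_{i=1}^2\sum_{j\ge0}\sum_{k\in\mathbb Z}\langle f,g^i_{j,k}\rangle\,\psi^i(2^j\cdot-k),\qquad \big\|(\langle f,g^i_{j,k}\rangle)\big\|_y\asymp\|f\|_Y .$$
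*Conversely, every sequence in $y$ synthesizes an element of $Y$.*
2. *Let $Z=L_p$ with $1<p<\infty$ and $\beta=0$, or let $Z=F^\beta_t(L_p)$ be admissible. For every $\gamma>\beta$,*
$$\sigma_m(f,X^+(\Psi))_Z\le Cm^{-(\gamma-\beta)}\|f\|_{B^\gamma_\tau(L_\tau)},\qquad 1/\tau=\gamma-\beta+1/p .$$
*The bound is attained by thresholding the expansion in 1.*
3. *For every $s>0$ and $1\le p\le\infty$, truncating the expansion to the levels $j<\ell$ gives an $L_p$ error of at most $C2^{-\ell s}\|f\|_{B^s_\infty(L_p)}$.*

*Proof.* Take $\delta=\varepsilon/2$. We construct $U_n\in\Gamma$ for $n\ge8$, starting with $U_8=I$, and put $\Psi_n=U_n\Phi_n$.

Suppose $U_n$ has been chosen. The pair $\Psi_n$ is $(n-4)$-complete, and in particular $(n-6)$-complete. By Proposition 2.3(3) there is $\rho_n\in(0,1]$ such that every compactly supported pair within distance $\rho_n$ of $\Psi_n$ in $\mathcal S_{n-6}$ is $(n-8)$-complete.

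By Propositions 3.2 and 3.3, $\Phi_n$ lies in the closure of $\Gamma\Phi_{n+1}$ in $\mathcal S_{n-6}$. Since $U_n$ is continuous on this space, we can choose $W_n\in\Gamma$ such that $U_{n+1}:=U_nW_n$ satisfies
$$\|\Psi_{n+1}-\Psi_n\|_{n-6}\le2^{-n}\min_{8\le l\le n}\rho_l .$$

The sequence $\Psi_n$ converges in every $\mathcal S_r$. Its limit $\Psi$ is a real $C^\infty$ pair supported in $J\subset[-\varepsilon,1+\varepsilon]$. For every $n$,
$$\|\Psi-\Psi_n\|_{n-6}\le\sum_{l\ge n}2^{-l}\rho_n<\rho_n .$$
Thus $\Psi$ is $r$-complete for every $r$.

Part 1 now follows from Proposition 2.6 and Theorem 2.5(b), and part 2 from Proposition 2.7. For part 3, the terms of level $j$ have $L_p$ norm at most
$$C2^{-j/p}\|(c^i_{j,k})_{i,k}\|_{\ell_p}\le C2^{-js}\|f\|_{B^s_\infty(L_p)},$$
and we sum over $j\ge\ell$. □

One cannot take $\varepsilon=0$. If continuous generators are supported in $[0,1]$, every element of $X^+(\Psi)$ vanishes at the integers, so part 1 fails for the Hölder spaces.

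Differentiation supplies the vanishing moments needed for a frame.

**Corollary 3.5.** *Let $M\ge1$, and let $\theta^i$ be the $M$-th derivative of the function $\psi^i$ in Theorem 3.4. Then*
$$\{2^{j/2}\theta^i(2^j\cdot-k): i=1,2,\ j,k\in\mathbb Z\}$$
*is a frame for $L_2(\mathbb R)$. It has a dual frame $\{2^{j/2}\tilde\theta^i_k(2^j\cdot-k)\}$, where the $\tilde\theta^i_k$ form a bounded subset of the Schwartz class and all their moments vanish. For every $s>0$, the frame expansion truncated to $j<\ell$ has $L_2$ error at most $C2^{-\ell s}\|f\|_{H^s}$.*

*Proof.* The Meyer wavelet $\eta$ is the $M$-th derivative of a Schwartz function. Apply Corollary 2.4 to that function and differentiate. This gives
$$\eta=\sum_{i}\sum_{l\ge0,\kappa}a^i_{l,\kappa}D_{l,\kappa}\theta^i,$$
with coefficients decaying faster than every power of $w_{l,\kappa}$.

For $f\in L_2$ put $b_{j,k}=2^j\langle f,D_{j,k}\eta\rangle$, now for all $j\in\mathbb Z$, and define $c^i=\sum a^i_{l,\kappa}R_{l,\kappa}b$. On $\ell_2$ with the weight $2^{j(2s-1)}$, the operator $R_{l,\kappa}$ has norm $2^{l(s-1/2)}$. Hence
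$$\sum_{i,j,k}2^{j(2s-1)}|c^i_{j,k}|^2\le C_s\|f\|^2_{H^s},\qquad s\ge0. \tag{3.5}$$

The system $\{2^{j/2}D_{j,k}\theta^i\}$ is a Bessel system, because $\theta^i\in C_c^\infty$ has mean zero [13, 17]. The identity $f=\sum c^i_{j,k}D_{j,k}\theta^i$ holds for finite sums of Meyer wavelets, and extends to $L_2$ by continuity. Moreover, $c^i_{j,k}=2^j\langle f,D_{j,k}\tilde\theta^i_k\rangle$, where
$$\tilde\theta^i_k(x)=\sum_{l\ge0}\ \sum_{\kappa\equiv k\ (\mathrm{mod}\ 2^l)}a^i_{l,\kappa}\,2^{-l}\eta\big(2^{-l}(x+\kappa)\big).$$
Since $\|\eta(2^{-l}(\cdot+\kappa))\|_r\le C_rw_{l,\kappa}^r$, these series converge in the Schwartz class, with bounds uniform in $k$. All their moments vanish, because those of $\eta$ do.

By (3.5) with $s=0$, the two systems are Bessel systems giving a reconstruction formula, so they are dual frames. The error bound follows from (3.5) with $s>0$. □

## 4. Approximation in $\mathbb R^d$

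We finally determine how the overlap must grow with the order in an arbitrary dimension. We say that a dictionary has *Jackson order $s$* if (1.1) holds for the Sobolev spaces $Z=F^\beta_2(L_p)$, for all $1<p<\infty$ and $0\le\beta<\gamma<s$. Let $N_d(s)$ be the least overlap of a finite family $\Psi$ of compactly supported integrable functions for which $X(\Psi)$ has Jackson order $s$.

The lower bound assumes no smoothness of the generators and no control of the coefficients of the approximants.

**Proposition 4.1.** *If $X(\Psi)$ has Jackson order $s>0$, then*
$$N(\Psi)\ge\binom{\lceil s\rceil+d-2}{d-1}\ge\frac{s^{d-1}}{(d-1)!}.$$

*Proof.* Put $n=\lceil s\rceil-1$ and $D=D_{1,0}$. The germs at the origin of the elements of $\operatorname{span}X(\Psi)$ form a module over the principal ideal domain $\mathbb C[D,D^{-1}]$. It is generated by the germs of those shifts $\psi^i(\cdot-k)$ whose support contains the origin. There are at most $N(\Psi)$ of these. Hence the submodule $\mathcal M$ of germs of class $C^n$ also has at most $N(\Psi)$ generators.

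Let $\pi(f)$ be the homogeneous part of degree $n$ of the Taylor polynomial of $f$ at the origin. Since $\pi(Df)=2^n\pi(f)$, the space $\pi(\mathcal M)$ is spanned by the images of the generators. Thus $\dim\pi(\mathcal M)\le N(\Psi)$.

Choose $p,\beta,\gamma$ with $n+d/p<\beta<\gamma<s$. By (1.1) and Sobolev embedding, every $f\in C_c^\infty$ is a limit in $C^n$ of elements of $\operatorname{span}X(\Psi)$. Therefore $\pi(\mathcal M)$ contains all homogeneous polynomials of degree $n$. That space has dimension $\binom{n+d-1}{d-1}$. □

For the converse we return to generators built from a refinable function, but allow several refinement steps. We use Jia's Bernstein inequality [15] in the following form. If $\phi=N_n^{\otimes d}$, $1<p<\infty$, $0<\gamma<n-1$ and $1/\tau=\gamma/d+1/p$, then
$$|S|_{B^\gamma_\tau(L_\tau)}\le Cm^{\gamma/d}\|S\|_{L_p},\qquad S\in\Sigma_m(X(\phi)). \tag{4.1}$$
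Here the seminorm is defined by moduli of smoothness. Adding $\|S\|_{L_\tau}$ to it gives an equivalent quasi-norm on $B^\gamma_\tau(L_\tau)$.

**Theorem 4.2.** *Let $d\ge1$, $s>0$, $0<\varepsilon<1/2$ and $n=\lceil s\rceil+4d+5$. There is a pair $\Psi$ of splines, supported in $[-\varepsilon,1+\varepsilon]\times[0,n]^{d-1}$, such that $X^+(\Psi)$ has Jackson order $s$ and*
$$\mathcal A^{\alpha/d}_q\big(L_p,X^+(\Psi)\big)=\big(L_p,B^\gamma_\tau(L_\tau)\big)_{\alpha/\gamma,q}$$
*for $1<p<\infty$, $0<q\le\infty$, $0<\alpha<\gamma<s$ and $1/\tau=\gamma/d+1/p$. Consequently,*
$$\frac{s^{d-1}}{(d-1)!}\le N_d(s)\le4(s+4d+7)^{d-1}.$$

*Proof.* Let $\phi'=N_n^{\otimes(d-1)}$, a factor which is omitted if $d=1$. Use the functions of Section 3 with $\delta=\varepsilon/2$.

The function $(N_n*\zeta)\otimes\phi'$ satisfies the Strang–Fix conditions of order $n$, and so is $(n-2)$-complete. By Proposition 2.3(3), for a sufficiently small $\omega<0$ the function
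$$(\chi_0*\dots*\chi_{n-1}*\zeta)\otimes\phi'$$
is $(n-2-\nu)$-complete. Put $u=u_\omega$ and $v=v_{n,\omega}[\zeta]$. Since $\phi'$ is refinable,
$$(D_{j,k}u)\otimes\phi'\in\operatorname{span}X^+(u\otimes\phi')\qquad(j\ge0),$$
and similarly for $v$. It follows from (3.3) that $(u\otimes\phi',v\otimes\phi')$ is $(n-2-\nu)$-complete.

Now replace $u$ and $v$ by their quasi-interpolants (2.2), formed with $g=N_n$, at a high level $\ell$. These converge to $u$ and $v$ in $\mathcal S_{n-2}$, and are eventually supported in $[-\varepsilon,1+\varepsilon]$. By Proposition 2.3(3), the resulting pair $\Psi$ is $(n-2-2\nu)$-complete for large $\ell$. Its elements are finite combinations of the functions $D_{\ell,k}\phi$, where $\phi=N_n^{\otimes d}$.

Put $r=n-2-3\nu=\lceil s\rceil+d$, so that $\Psi$ is $(r+\nu)$-complete. For $1<p<\infty$ and $0\le\beta<\gamma<s$, we have $d/\tau=\gamma-\beta+d/p<r$. Propositions 2.6(2) and 2.7 show that $X^+(\Psi)$ has Jackson order $s$.

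There is a constant $C$ with $\Sigma_m(X^+(\Psi))\subset\Sigma_{Cm}(X(\phi))$, so (4.1) applies to $S\in\Sigma_m(X^+(\Psi))$. The support of such an $S$ has measure at most $Cm$, whence $\|S\|_{L_\tau}\le Cm^{\gamma/d}\|S\|_{L_p}$. Thus
$$\|S\|_{B^\gamma_\tau(L_\tau)}\le Cm^{\gamma/d}\|S\|_{L_p}.$$
By the theorem of DeVore and Popov [10], these matching Jackson and Bernstein inequalities identify the approximation classes with the stated interpolation spaces.

Finally, $N(\Psi)\le4(n+1)^{d-1}$. Together with Proposition 4.1, this gives the bounds for $N_d(s)$. □

**Remark 4.3.** By Theorem 3.4 and Proposition 4.1, a finite compactly supported family having every Jackson order exists if and only if $d=1$. The dictionary $X_K(\Psi)$ is the non-oversampled dictionary of a family with overlap at most $2^{Kd}N(\Psi)$. Hence Jackson order $s$ for $X_K(\Psi)$ requires
$$2^{Kd}N(\Psi)\ge s^{d-1}/(d-1)!\,.$$
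In particular, for $d\ge2$ no fixed oversampling ratio serves all orders, however smooth the generators are.

**Remark 4.4.** Three questions are left open. We do not know whether a pair as in Theorem 3.4 can also satisfy Bernstein inequalities of all orders, or whether one generator can replace two. Also, Proposition 4.1 uses error norms of positive smoothness. It does not decide whether Jackson inequalities of all orders in $L_p$ alone are possible when $d\ge2$.
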